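# The missing factor without independence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – For sums of bounded independent random variables, Talagrand used the Berry–Esseen theorem to improve the Chernoff bound by a Gaussian factor. We show that, on average over the threshold, every random variable with an exponential moment enjoys such an improvement, with the Gaussian constant and an explicit boundary term. Over a long range of thresholds, the Gaussian value is nearly attained exactly when most Esscher transforms are nearly normal, with the averaged variance. We find the optimal order of stability. It follows that the Bahadur–Rao formula is an upper bound on average whenever the normalized log-Laplace transforms converge on a real interval to a $C^2$ function with positive second derivative. It also follows that, for a variable unbounded above with an exponential moment, the Chernoff bound $p$ is too large by a factor at least $(1-o(1))\sqrt{2\pi\log(1/p)}$ along a sequence of thresholds tending to infinity. The constant $2\pi$ is optimal.

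**RÉSUMÉ.** – En moyenne sur le seuil, et à un terme de bord près, la borne de Chernoff peut être améliorée d'un facteur gaussien pour toute variable ayant un moment exponentiel. Sur un long intervalle de seuils, l'égalité approchée caractérise la normalité approchée de la plupart des transformées d'Esscher.

## 1. INTRODUCTION

Let $S$ be a non-constant real random variable (r.v.) such that $\psi(s)=\log Ee^{sS}$ is finite for some $s>0$, and let $s_*\le\infty$ be the supremum of such $s$. The Chernoff bound states that $M(t)\le 1$, where

$$I(t)=\sup_{s\ge0}\,(st-\psi(s)),\qquad M(t)=e^{I(t)}P(S\ge t).\tag{1.1}$$

We call $M$ the *missing factor*. For $0<s<s_*$, the Esscher transform $Q_s$ is given by $dQ_s=e^{sS-\psi(s)}dP$, and $E_s$ is its expectation. Under $Q_s$, the r.v. $S$ has mean $t=\psi'(s)$ and variance $\rho(s)^2=\psi''(s)$. The inverse of $\psi'$ is $s(t)=I'(t)$, and we write $dI=s(t)\,dt$.

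Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The missing factor of a standard normal r.v. is

$$\theta(x)=e^{x^2/2}(1-\Phi(x)),\qquad x\ge 0,$$

which is equivalent to $1/(\sqrt{2\pi}\,x)$ at infinity. For a sum of bounded independent r.v., Talagrand [T, Proposition 2.1] proves that

$$M(t)\le\theta(s\rho(s))+2h(s),\qquad s=s(t),\tag{1.2}$$

where $h(s)$ is the Berry–Esseen bound under $Q_s$. From this he recovers the factor missing in Hoeffding's inequalities [H]. Fan, Grama and Liu [F-G-L] obtain a two-sided form of his result. Bentkus [B] and Pinelis [P] obtain factors of the right order for martingales or independent sums by comparison of generalized moments.

The asymptotic counterpart of (1.2) is the theorem of Bahadur and Rao [B-R]. Its extensions to dependent sequences by Chaganty and Sethuraman [C-S] and by Féray, Méliot and Nikeghbali [F-M-N] assume control of the Laplace transform at complex arguments, which makes the Esscher transforms asymptotically normal.

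Both $M$ and $\theta(s\rho)$ make sense for an arbitrary $S$. We may therefore ask whether the gain in (1.2) is due to the central limit theorem at all. Can a r.v. with no special structure have a missing factor larger than the Gaussian one throughout a long range of thresholds?

At individual thresholds $M$ can be close to $1$. We show that on average the Gaussian factor is the largest possible, up to a boundary term, and that the central limit theorem is the condition for attaining it.

The letter $K$ stands for universal constants, not always the same.

**THEOREM 1.1.** – *Let $S$ be any real r.v. Let $I$ be a convex $C^1$ function on $[t_0,t_1]$, with derivative $s(t)\ge0$, such that*

$$Ee^{s(t)(S-t)}\le e^{-I(t)}\qquad(t_0\le t\le t_1).\tag{1.3}$$

*Set $M(t)=e^{I(t)}P(S\ge t)$ and $s_i=s(t_i)$. Then*

$$M(t_0)+\int_{t_0}^{t_1}M\,dI\ \le\ 1+\sqrt{\frac{(s_1-s_0)(t_1-t_0)}{2\pi}}.\tag{1.4}$$

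*Comments.* – 1) The function $I$ of (1.1) satisfies (1.3) with equality. The theorem also covers exponents obtained by optimizing a smooth strictly convex upper bound for $\psi$, such as those of Hoeffding, Bennett and Azuma.

2) To compare with (1.2), suppose $s_0<s_1$ and set

$$\bar\rho^{\,2}=\frac{t_1-t_0}{s_1-s_0},\qquad L=\frac{t_1-t_0}{\bar\rho},\qquad A=\frac1{t_1-t_0}\int_{t_0}^{t_1}\sqrt{2\pi}\,\bar\rho\,s(t)M(t)\,dt.\tag{1.5}$$

In the case (1.1), $\bar\rho^{\,2}$ is the mean of $\rho^2$ on $[s_0,s_1]$, and $L$ is the length of $[t_0,t_1]$ in standard deviations. The number $A$ is the mean ratio of $M(t)$ to the Gaussian factor $1/(\sqrt{2\pi}\,s\bar\rho)$. By (1.4),

$$A\le1+\sqrt{2\pi}/L.\tag{1.6}$$

3) Neither constant in (1.4) can be lowered, even at the expense of the other. For $1/\sqrt{2\pi}$, take $S$ normal and let $t_1\to\infty$. For $1$, let $t_1\downarrow t_0$. Then (1.4) becomes the Chernoff bound, and $M(t_0)\to1$ as $t_0\uparrow1$ for a Bernoulli r.v.

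4) When $I$ is an explicit function with slowly varying second derivative, bounds of this type follow by integrating (1.3) and using Laplace's method. This is the method of mixtures [R-S]. Also, up to a boundary term, the left side of (1.4) is the Shtarkov integral [Sh] of the family $(Q_s)$. Its asymptotics for regular models are due to Rissanen [R]; see [T-B] for the approach by mixtures and [G-H] for its finiteness. The point of (1.4) is that it requires nothing of $I''$. This allows us to use the exact exponent of an arbitrary r.v.

In the remaining statements, $I$ and $M$ are given by (1.1).

**THEOREM 1.2.** – *Let $0<s_0<s_1<s_*$ and $t_i=\psi'(s_i)$. With the notation (1.5), set*

$$\delta(s)=\sup_a\Big|Q_s\Big(\frac{S-\psi'(s)}{\bar\rho}\le a\Big)-\Phi(a)\Big|,\qquad \bar\delta=\frac1{s_1-s_0}\int_{s_0}^{s_1}\delta(s)\,ds.$$

a) *If $0<\varepsilon\le1/2$, $L\ge1/\varepsilon$ and $A\ge1-\varepsilon$, then*

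$$\bar\delta\le\frac K{\sqrt{\log(1/\varepsilon)}}.\tag{1.7}$$

*The order of this bound as $\varepsilon\to0$ is optimal.*

b) *In all cases, $A\ge1-\pi\sqrt{\bar\delta}-\sqrt{2\pi}/L$.*

Part a) reverses the argument of [T]: it deduces a normal approximation from the size of the missing factor.

Now let $(S_n)$ be any sequence of r.v., with corresponding $\psi_n$ and $M_n$. Assume that

$$\psi_n/n\to\Lambda\ \text{ pointwise on an open interval }\Omega\subset(0,\infty),\qquad\Lambda\in C^2(\Omega),\quad\Lambda''>0.\tag{1.8}$$

For $u\in\Omega$ and $x=\Lambda'(u)$, set

$$R_n(x)=u\sqrt{2\pi n\Lambda''(u)}\;M_n(nx).$$

The Bahadur–Rao formula is the statement $R_n(x)\to1$. Let $\delta_n(u)$ be the Kolmogorov distance between $\Phi$ and the law of $(S_n-\psi_n'(u))/\sqrt{n\Lambda''(u)}$ under the Esscher transform of parameter $u$.

**COROLLARY 1.3.** – *Assume (1.8). Let $a<b$ belong to $\Omega$, and let $\bar R_n$ be the mean of $R_n$ on $[\Lambda'(a),\Lambda'(b)]$. Then*

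$$\limsup_{n\to\infty}\bar R_n\le1.$$

*Moreover, $\bar R_n\to1$ if and only if $\int_a^b\delta_n(u)\,du\to0$.*

*Comments.* – 1) Fatou's lemma, applied on each subinterval, gives $\liminf_nR_n(x)\le1$ for almost every $x$.

2) Suppose that the Bahadur–Rao formula holds almost everywhere, even only as a lower bound. Then $\bar R_n\to1$, again by Fatou's lemma. So, under (1.8), asymptotic normality of most Esscher transforms is necessary for that formula.

3) Averaging cannot be avoided. In Section 4 we give examples in which $\sup_xR_n(x)$ has order $\sqrt n$, while $\bar R_n$ tends to any prescribed number in $(0,1)$.

The next result concerns a single r.v. and does not involve $\rho$.

**THEOREM 1.4.** – *Assume that $S$ is unbounded above and that $Ee^{sS}<\infty$ for some $s>0$. Set*

$$\alpha=\liminf_{t\to\infty}\frac{\log\log(1/P(S\ge t))}{\log t}\in[1,\infty].$$

*Then*

$$\liminf_{t\to\infty}\sqrt{2\pi I(t)}\;M(t)\le\sqrt{1-1/\alpha}\le1.\tag{1.9}$$

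*More precisely, for any sufficiently large $t_0$,*

$$\liminf_{t\to\infty}\frac1{\log I(t)}\int_{t_0}^t\sqrt{2\pi I}\;M\,\frac{dI}I\le\sqrt{1-1/\alpha}.\tag{1.10}$$

*For each $\alpha\in[1,\infty]$ there is a law for which both lower limits equal $\sqrt{1-1/\alpha}$.*

*Comment.* – The normal law gives the limit $1/\sqrt2$. The extreme value $1$ is attained by $P(S\ge t)=\exp(-e^t)$. There is no analogue at a finite endpoint: if $-S$ is standard exponential, then $I(t)\to\infty$ and $M(t)\to1/e$ as $t\uparrow0$.

Finally, if $\rho$ does not vary much, the main term of (1.2) is correct on average from both sides.

**THEOREM 1.5.** – *Let $0<s_0<s_1<s_*$ and $t_i=\psi'(s_i)$. Then, with $s=s(t)$ on the left,*

$$\Big|\int_{t_0}^{t_1}\big(M(t)-\theta(s\rho(s))\big)\,dI(t)\Big|\le\frac52+\frac1e\int_{s_0}^{s_1}\frac{|\rho'(s)|}{\rho(s)}\,ds.\tag{1.11}$$

*Comments.* – 1) Let $S$ be a sum of independent centered r.v. with $|X_i|\le B$ and total variance $\sigma^2\ge B^2$. Then $|\psi'''|\le2B\psi''$, so $|\rho'|\le B\rho$, and the right side of (1.11) is less than $3$ for $s_1\le1/B$. Over the range $s\le 1/B$, integrating a Berry–Esseen error of order $B/\sigma$ gives only $\sigma/B$, which is the order of the main term.

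2) The last term of (1.11) cannot be dropped. For the negative exponential law above, $M\to1/e$, whereas $\theta(s\rho)\to\theta(1)<0.27$.

3) We do not know whether $L=\sqrt{(s_1-s_0)(t_1-t_0)}$ can always be replaced in (1.4) by the smaller quantity $\int_{s_0}^{s_1}\rho\,ds$.

Section 2 contains the main inequality, with its remainder terms. Section 3 collects three lemmas, and Section 4 derives the stated results.

## 2. THE APPROACH

Write $c=1/\sqrt{2\pi}$. Let $I$ be convex and $C^1$ on $[t_0,t_1]$, with $s=I'$ and $s_0<s_1$. Replacing $S$ by $S/\bar\rho$ changes none of $L$, $A$, $\bar\delta$ or $\int M\,dI$. We may therefore work with the normalization

$$s_1-s_0=t_1-t_0=L.\tag{2.1}$$

For $x,x'\in[t_0,t_1]$, set

$$k(x,x')=\exp\big(I(x)+s(x)(x'-x)-I(x')\big),\qquad k^*(x,x')=k(x',x).$$

Condition (1.3) makes $k$ a sub-Markov kernel with respect to the measure $e^{I(x)}P(S\in dx)$. Although $k$ may be far from a Gaussian kernel, the geometric mean of $k$ and $k^*$ always dominates one, in the coordinate

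$$y(x)=\tfrac12\big(x+s(x)\big).$$

The symmetrization is that of the classical Schur test, and $y$ is Minty's parametrization of a monotone graph [M].

By (2.1), $y$ maps $[t_0,t_1]$ increasingly onto an interval $Y$ of length $L$. Writing $y=y(x)$ and $y'=y(x')$, we set

$$G(x,x')=e^{-(y'-y)^2/2},\qquad w(x,x')=(x'-x)-(y'-y).$$

Let $\gamma(z)=\pi^{-1/2}e^{-z^2}$, so that $\gamma*\gamma=\varphi$. Define

$$f(z)=1\quad(z\in Y),\qquad f(z)=\sqrt2\,e^{-\operatorname{dist}(z,Y)^2}\quad(z\notin Y).$$

Given a finite positive measure $\nu$ on $[t_0,t_1]$, let $N$ be its mass, let $\mu$ be its image under $y$, and put $U=c^{-1}\gamma*\mu$. Double integrals are taken with respect to $\nu\otimes\nu$.

**PROPOSITION 2.1.** – *Assume that $\int k(x,x')\,\nu(dx')\le1$ for all $x\in[t_0,t_1]$. Then*

$$D_1+D_2+D_3+D_4\le1+cL-N,\tag{2.2}$$

*where the four nonnegative terms on the left are*

$$D_1=N-\iint k,\qquad D_2=\frac12\iint\big(\sqrt k-\sqrt{k^*}\big)^2,$$

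$$D_3=\iint G\,\big(e^{w^2/2}-1\big),\qquad D_4=c\int_{\mathbb R}(U-f)^2.$$

*In particular, $N\le1+cL$.*

*Proof.* – Since $x'-x=(y'-y)+w$ and $s(x')-s(x)=(y'-y)-w$, we have

$$\sqrt{kk^*}=\exp\Big(-\tfrac12\big(s(x')-s(x)\big)(x'-x)\Big)=G\,e^{w^2/2}.$$

Hence

$$\frac{k+k^*}2-G=\frac12\big(\sqrt k-\sqrt{k^*}\big)^2+G\,\big(e^{w^2/2}-1\big).\tag{2.3}$$

Also $cG(x,x')=\int\gamma(z-y)\gamma(z-y')\,dz$. Integrating (2.3) gives

$$c\int U^2=\iint G=N-D_1-D_2-D_3.\tag{2.4}$$

Next we show that $f*\gamma\ge1$ on $Y$. If $y\in Y$ lies at distances $r_0,r_1$ from the endpoints, then

$$f*\gamma(y)-1=\pi^{-1/2}\sum_{i=0,1}e^{-r_i^2}\int_0^\infty\big(\sqrt2\,e^{-2z^2}-e^{-z^2}\big)e^{-2r_iz}\,dz.$$

The function in parentheses has integral zero on $(0,\infty)$ and changes sign once, from positive to negative. Since $e^{-2r_iz}$ is nonincreasing, both integrals are nonnegative. Therefore

$$N\le\int f*\gamma\,d\mu=c\int fU.$$

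Finally $\int f^2=L+\sqrt{2\pi}$. Expanding the square in $D_4$ yields

$$D_4\le c\int U^2-2N+cL+1,$$

and (2.2) follows from (2.4). $\square$

## 3. ESTIMATES

Fix an even probability density $\kappa$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. For example, normalize the square of the Fourier transform of a smooth even bump function supported in $[-1/2,1/2]$. For $T\ge1$, let $\kappa_T(z)=T\kappa(Tz)$.

The first lemma is a form of Esseen's smoothing argument [F, Chapter XVI].

**LEMMA 3.1.** – *Let $T\ge1$.*

a) *We have $\kappa_T=m_T*\varphi$ for a function $m_T$ with $\|m_T\|_1\le Ke^{T^2}$.*

b) *For a probability measure $Q$ on $\mathbb R$ with distribution function $F$,*

$$\|F-\Phi\|_\infty\le\frac KT+Ke^{T^2}\|Q*\varphi-\varphi*\varphi\|_1.$$

c) *For a finite signed measure $\lambda$ and a $2$-Lipschitz function $\chi$ of compact support,*

$$\Big|\int\chi\,d\lambda\Big|\le\frac KT\,|\lambda|(\mathbb R)+Ke^{T^2}\|\chi\|_2\,\|\gamma*\lambda\|_2.$$

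*Proof.* – a) Define $m_T$ by $\hat m_T(u)=\hat\kappa(u/T)e^{u^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|m_T\|_1\le K\big(\|\hat m_T\|_2+\|\hat m_T'\|_2\big)\le KT^{3/2}e^{T^2/2}\le Ke^{T^2}.$$

b) Put $H=F-\Phi$ and $d=\|H\|_\infty$. Choose $b$ with $\int_{-b}^b\kappa=3/4$. On $[a,a+2b/T]$ we have $H\ge H(a)-2b/T$, so

$$H*\kappa_T(a+b/T)\ge\tfrac34H(a)-\tfrac14d-2b/T.$$

The same bound holds for $-H$, using the interval to the left of $a$. Taking suprema gives $d\le2\|H*\kappa_T\|_\infty+4b/T$. Now apply a), together with $\|H*\varphi\|_\infty\le\|Q*\varphi-\varphi*\varphi\|_1$.

c) We have $\|\chi-\chi*\kappa_T\|_\infty\le K/T$. Moreover,

$$\Big|\int\chi*\kappa_T\,d\lambda\Big|\le\|\chi\|_2\,\|m_T*\gamma*\gamma*\lambda\|_2\le\|\chi\|_2\,\|m_T\|_1\,\|\gamma*\lambda\|_2.\qquad\square$$

**LEMMA 3.2.** – *In the setting of Theorem 1.2, and under (2.1), $\delta$ is a $2$-Lipschitz function of $y=(s+\psi'(s))/2$.*

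*Proof.* – Let $s<s'$, with corresponding $t,t'$ and $y,y'$. The two relative entropies between $Q_s$ and $Q_{s'}$ add up to $(s'-s)(t'-t)\le(y'-y)^2$. By Pinsker's inequality, the probabilities of any event under $Q_s$ and $Q_{s'}$ differ by at most $y'-y$. Also, for every $a$,

$$|\Phi(a-t)-\Phi(a-t')|\le c(t'-t)\le2c(y'-y)\le y'-y.$$

Since $\delta(s)=\sup_a|Q_s(S\le a)-\Phi(a-t)|$, the result follows. $\square$

The last lemma uses the identities

$$\theta'(z)=z\theta(z)-c=-c\int_0^\infty ue^{-u^2/2-uz}\,du$$

from the proof of [T, Lemma 3.4]. As $uz\,e^{-uz}\le1/e$, they give

$$|z\theta'(z)|\le\frac1{2e}\qquad(z\ge0).\tag{3.1}$$

Set $g(z)=\operatorname{sgn}(z)\,(\theta(|z|)-1/2)$. This function is $C^1$, with $|g|\le1/2$ and $g'(z)=\theta'(|z|)$. It solves Stein's equation [St] for the absolute value:

$$zg(z)-g'(z)=c-|z|/2.\tag{3.2}$$

**LEMMA 3.3.** – *For $0<s<s_*$, write $t=\psi'(s)$, $\rho=\rho(s)$ and $Z=(S-t)/\rho$. The functions*

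$$W_1(s)=E_s\big(1-e^{-s(S-t)_+}\big),\qquad W_2(s)=E_s\,g(Z)$$

*are locally absolutely continuous, and almost everywhere*

$$W_1'(s)=E_s(S-t)_+-s\rho^2M(t),\tag{3.3}$$

$$W_2'(s)=c\rho-E_s(S-t)_+-\frac{\rho'}\rho\,E_s\big(Z\theta'(|Z|)\big).\tag{3.4}$$

*Proof.* – Write both functions as expectations under $P$, and fix $[s_0,s_1]\subset(0,s_*)$. For each value of $S$, the integrands are Lipschitz in $s$ on this interval. Their derivatives are bounded by a constant times the integrable r.v. $(1+|S|)(e^{s_0S}+e^{s_1S})$. Fubini's theorem therefore justifies differentiation under the expectation.

Put $z=S-t$. The density $e^{sS-\psi(s)}$ has logarithmic derivative $z$, and $dz/ds=-\rho^2$. So, except for at most one value of $s$, the first integrand has derivative

$$e^{sS-\psi(s)}\big(z_+-s\rho^2e^{-sz}1_{\{z\ge0\}}\big).$$

Since $E_s(e^{-sz}1_{\{z\ge0\}})=M(t)$, this proves (3.3).

Similarly $dZ/ds=-\rho-Z\rho'/\rho$, so

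$$W_2'(s)=\rho\,E_s\big(Zg(Z)-g'(Z)\big)-\frac{\rho'}\rho\,E_s\big(Zg'(Z)\big).$$

Now (3.4) follows from (3.2) and $\rho E_s|Z|=2E_s(S-t)_+$. $\square$

## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.1.* – Let $\tilde S=\min(S,t_1)$, and let $\nu(dx)=e^{I(x)}P(\tilde S\in dx)$ on $[t_0,t_1]$. By Fubini's theorem, its mass is

$$E\big(e^{I(\tilde S)}1_{\{S\ge t_0\}}\big)=M(t_0)+\int_{t_0}^{t_1}M\,dI.\tag{4.1}$$

Since $s(x)\ge0$ and $\tilde S\le S$, condition (1.3) gives

$$\int k(x,x')\,\nu(dx')\le e^{I(x)}Ee^{s(x)(S-x)}\le1.$$

If $s_0=s_1$, then $k=1$ and the mass is at most $1$. Otherwise, normalize as in (2.1) and apply Proposition 2.1. $\square$

*Proof of Theorem 1.2.* – Assume (2.1), so that $\bar\rho=1$ and $\int M\,dI=cLA$.

We begin with b). Since $dI=s\rho^2ds$ and $0\le W_1\le1$, formula (3.3) gives

$$cLA\ge\int_{s_0}^{s_1}E_s\big(S-\psi'(s)\big)_+\,ds-1.$$

Write $\bar\Phi=1-\Phi$. For $z\ge0$ we have $\bar\Phi(z)\le\frac12e^{-z^2/2}$, and

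$$Q_s\big(S-\psi'(s)>z\big)\ge\bar\Phi(z)-\min\big(\delta(s),\bar\Phi(z)\big)\ge\bar\Phi(z)-\sqrt{\delta(s)\bar\Phi(z)}.$$

Integrating in $z$ gives $E_s(S-\psi'(s))_+\ge c-\sqrt{\pi\delta(s)/2}$. Part b) follows by Jensen's inequality.

For a), take $\nu(dx)=e^{I(x)}P(S\in dx)$ on $[t_0,t_1]$, without truncation. Then $k(x,x')\nu(dx')$ is the law of $S$ under $Q_{s(x)}$, restricted to $[t_0,t_1]$, so Proposition 2.1 applies. By (4.1) and $0\le M\le1$,

$$|N-cLA|\le1.\tag{4.2}$$

The hypotheses and (2.2) now give

$$D_1+D_2+D_3+D_4\le2+c\varepsilon L\le3\varepsilon L,\qquad N\le1+cL\le L.\tag{4.3}$$

*Step 1: the smoothed Esscher transforms.* Set

$$p_x(a)=E_{s(x)}\,\varphi\big(a-(S-x)\big),\qquad\eta(x)=\|p_x-\varphi*\varphi\|_1.$$

We modify $p_x$ in three ways. We discard the event $S\notin[t_0,t_1]$, replace $k$ by $G$, and replace $x'-x$ by $y'-y$ in the argument of $\varphi$. Completing the square shows that the resulting function is

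$$\int\varphi\big(a-(y'-y)\big)\,G(x,x')\,\nu(dx')=(\varphi*\varphi)(a)\;U(y+a/2).$$

Since $\|\varphi(\cdot-w)-\varphi\|_1\le|w|$, we obtain

$$\eta(x)\le\Big(1-\int k\,\nu(dx')\Big)+\int|k-G|\,\nu(dx')+\int G|w|\,\nu(dx')+\big(\gamma*|U-1|\big)(y).$$

We integrate these four terms against $\nu(dx)$. The first gives $D_1$. For the next two, (2.3), (2.4) and the Cauchy–Schwarz inequality give

$$\iint|k-G|\le D_2+D_3+\frac12\iint|k-k^*|\le D_2+D_3+\sqrt{2ND_2},$$

$$\iint G|w|\le\sqrt{2ND_3}.$$

The fourth gives $c\int U|U-1|$. We have $|f-1|\le1_{Y^c}$ and $c\int U=N$. Hence

$$
\begin{aligned}
c\int U|U-1|&\le c\|U\|_2\|U-f\|_2+N-c\int_YU\\
&\le\sqrt{ND_4}+(N-cL)+\sqrt{cLD_4}.
\end{aligned}
$$

Here $N-cL\le1\le\varepsilon L$. By (4.3), we conclude that $\int\eta\,d\nu\le K\sqrt\varepsilon\,L$. Lemma 3.1 b) then shows that, for all $T\ge1$,

$$\int\delta(s(x))\,\nu(dx)\le KL\big(T^{-1}+e^{T^2}\sqrt\varepsilon\big).\tag{4.4}$$

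*Step 2: from $\nu$ to Lebesgue measure.* Regard $\delta$ as a function on $Y$. By Lemma 3.2, it extends to a $2$-Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes at distance $1$ or more from $Y$. Thus $\|\chi\|_2\le K\sqrt L$, and $\int\chi\,d\mu$ is the left side of (4.4).

Let $\lambda=\mu-c1_Y\,dy$. Then $|\lambda|(\mathbb R)\le2L$, and

$$c^{-1}\|\gamma*\lambda\|_2\le\|U-f\|_2+\|f-1_Y\|_2+\|1_Y-\gamma*1_Y\|_2\le K\big(\sqrt{D_4}+1\big)\le K\sqrt{\varepsilon L}.$$

We apply Lemma 3.1 c) and (4.4). Since $ds\le2\,dy$, this gives

$$\bar\delta\le\frac2L\int_Y\chi\,dy\le K\big(T^{-1}+e^{T^2}\sqrt\varepsilon\big).$$

If $\varepsilon\le e^{-4}$, the choice $T=\frac12\sqrt{\log(1/\varepsilon)}$ proves (1.7). Otherwise (1.7) follows from $\bar\delta\le1$.

*Step 3: optimality.* For $h>0$, consider the law

$$P(S=jh)=Z_h^{-1}e^{-j^2h^2/2}\quad(j\in\mathbb Z),\qquad Z_h=\sum_je^{-j^2h^2/2}.\tag{4.5}$$

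Under $Q_{jh}$ this law is translated by $jh$. Thus $\psi'(jh)=jh$ and $I(jh)=j^2h^2/2$ for $j\ge0$.

Take $s_0=h$ and $s_1=(m+1)h$ with $m$ a positive integer. Then $\bar\rho=1$, $L=mh$ and $N=(m+1)/Z_h$. By (4.2) and Poisson summation, as $m\to\infty$,

$$A\to A_h:=\frac{\sqrt{2\pi}}{hZ_h}=\Big(\sum_je^{-2\pi^2j^2/h^2}\Big)^{-1}.$$

For $h\le1$ we have $1-A_h\le3e^{-2\pi^2/h^2}$. So the hypotheses of a) hold with $\varepsilon=4e^{-2\pi^2/h^2}$ once $m$ is large.

On the other hand, the distribution function of $S$ under $Q_s$ is constant on an interval of length $h$ containing $\psi'(s)$. Hence, for every $s$,

$$\delta(s)\ge\frac{h\varphi(1)}2\ge\frac1{K\sqrt{\log(1/\varepsilon)}}.\qquad\square$$

*Remark.* – For the law (4.5), the function $\psi(s)-s^2/2$ is periodic. So $S_n=\sqrt n\,S$ satisfies (1.8) with $\Lambda(u)=u^2/2$. Since $|s(t)-t|\le h$, the computation above gives $\bar R_n\to A_h$, and $A_h$ takes every value in $(0,1)$ as $h$ varies. Yet $M(jh)\ge1/Z_h$ for all $j\ge0$, so the supremum of $R_n$ on $[a,b]$ has order $\sqrt n$.

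*Proof of Corollary 1.3.* – Let $J=[\Lambda'(a),\Lambda'(b)]$, let $u(\cdot)$ be the inverse of $\Lambda'$, and put $\Delta_n=\int_a^b\delta_n$. By convexity, $\psi_n'/n\to\Lambda'$ locally uniformly. Hence $s_n(nx)\to u(x)$ uniformly on $J$.

Fix $0<\omega<1/4$. Divide $J$ into $m$ equal intervals $J_j$, so short that the ratio of any two values of $\Lambda''$ on $u(J_j)$ is less than $1+\omega/2$. Let $A_{n,j}$, $L_{n,j}$, $\bar\rho_{n,j}$ and $\bar\delta_{n,j}$ be the quantities attached to $S_n$ and the interval $nJ_j$.

Then $L_{n,j}\to\infty$, and $\bar\rho_{n,j}^{\,2}/n$ tends to a value of $\Lambda''$ on $u(J_j)$. By (1.6), for large $n$,

$$A_{n,j}\le1+\omega,\qquad\Big|\bar R_n-\frac1m\sum_jA_{n,j}\Big|\le2\omega.\tag{4.6}$$

Since $\omega$ is arbitrary, $\limsup\bar R_n\le1$.

Below, $C$ denotes constants depending only on $\Lambda$, $a$ and $b$. The intervals $s_n(nJ_j)$ converge to the intervals $u(J_j)$, whose lengths lie between $1/(Cm)$ and $C/m$. Also, changing the variance of a normal law by a factor at most $1+\omega$ changes its distribution function by at most $\omega$. So, for large $n$,

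$$\Delta_n\le C\Big(\omega+\frac1m\sum_j\bar\delta_{n,j}\Big),\qquad\frac1m\sum_j\bar\delta_{n,j}\le C(\omega+\Delta_n).\tag{4.7}$$

Suppose that $\bar R_n\to1$. By (4.6), the nonnegative numbers $1+\omega-A_{n,j}$ eventually have mean at most $4\omega$. Thus $A_{n,j}\ge1-\sqrt\omega$ for all but a proportion $4\sqrt\omega$ of the indices. Theorem 1.2 a) and (4.7) give

$$\limsup\Delta_n\le C\Big(\sqrt\omega+\frac1{\sqrt{\log(1/\omega)}}\Big).$$

Conversely, suppose that $\Delta_n\to0$. Theorem 1.2 b), together with (4.6) and (4.7), gives $\liminf\bar R_n\ge1-C\sqrt\omega$. In both cases we let $\omega\to0$. $\square$

*Proof of Theorem 1.4.* – The function $I$ grows at least linearly, and $I(t)\le\log(1/P(S\ge t))<\infty$. In particular $\alpha\ge1$.

If $\psi'(s)\to\infty$ as $s\uparrow s_*$, then $s(t)$ is defined for all large $t$. Otherwise $s_*<\infty$, because $S$ is unbounded above, and $\psi(s_*)=\psi(s_*-)<\infty$. In that case $I(t)=s_*t-\psi(s_*)$ for large $t$, and we set $s(t)=s_*$. In both cases Theorem 1.1 applies on all compact subintervals of some half-line $[t_0,\infty)$ on which $s>0$ and $I\ge1$.

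Fix $q>1$. The function $sI$ is continuous and increases strictly to infinity. Given $t>t_0$, cut $[t_0,t]$ at the points $\tau_j$ where $sI=q^js(t_0)I(t_0)$. The number of pieces is

$$n(t)\le1+\frac1{\log q}\log\frac{s(t)I(t)}{s(t_0)I(t_0)}.$$

On the piece starting at $\tau_j$, let $a_j$ and $b_j$ be the increments of $\log s$ and $\log I$. Then $a_j+b_j\le\log q$. By convexity, the length of this piece is at most $I(\tau_j)(e^{b_j}-1)/s(\tau_j)$. So the product of its length and the increment of $s$ is at most

$$I(\tau_j)(e^{a_j}-1)(e^{b_j}-1)\le q\,I(\tau_j)\,a_jb_j.$$

By (1.4), this piece contributes at most $\sqrt{2\pi/I(\tau_j)}+\sqrt{qa_jb_j}$ to the integral in (1.10). Since $I(\tau_j)\to\infty$, summation and the Cauchy–Schwarz inequality give

$$\int_{t_0}^t\sqrt{2\pi I}\;M\,\frac{dI}I\le o(n(t))+\Big(q\,\log\frac{s(t)}{s(t_0)}\,\log\frac{I(t)}{I(t_0)}\Big)^{1/2}.\tag{4.8}$$

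Let $\beta=\liminf_{t\to\infty}\log s(t)/\log I(t)\ge0$. We claim that $\beta\le1-1/\alpha$. If $0<r<\beta$ and $r\ne1$, then $I'\ge I^r$ eventually, so $I^{1-r}/(1-r)$ eventually has derivative at least $1$. For $r>1$ this is impossible, as that function is negative. Thus $\beta\le1$. For $r<1$ it implies $\alpha\ge1/(1-r)$, and the claim follows.

Now divide (4.8) by $\log I(t)$, and let $t\to\infty$ along a sequence realizing $\beta$. Along this sequence $n(t)=O(\log I(t))$, so the left side of (1.10) is at most $\sqrt{q\beta}$. Letting $q\downarrow1$ proves (1.10), and (1.9) follows.

It remains to show that equality can occur. For $\alpha=1$ it is automatic, for instance for the exponential law. For $1<\alpha\le\infty$, take $P(S\ge t)=e^{-V(t)}$, where $V(t)=t_+^\alpha$ if $\alpha<\infty$ and $V(t)=e^t$ if $\alpha=\infty$. With $v=1-1/\alpha$, we have $V'^2/V''=V/v$ for $t>0$. For $s=V'(t)$, Laplace's method gives, as $t\to\infty$,

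$$e^{-I(t)}\le Ee^{s(S-t)}=s\int_{\mathbb R}e^{s(x-t)-V(x)}dx\sim e^{-V(t)}\sqrt{2\pi V(t)/v}.$$

(For finite $\alpha$, substitute $x=tz$. For $\alpha=\infty$, this is Stirling's formula.) Since $I\le V$, it follows that $I\sim V$ and that $\liminf\sqrt{2\pi I}\,M\ge\sqrt v$. So both lower limits equal $\sqrt v$. $\square$

*Proof of Theorem 1.5.* – From $\theta'(z)=z\theta(z)-c$ we get

$$\frac d{ds}\theta(s\rho)=s\rho^2\theta(s\rho)-c\rho+\frac{\rho'}\rho\,s\rho\,\theta'(s\rho).$$

Put $W=W_1+W_2+\theta(s\rho)$. Adding (3.3) and (3.4) to this identity gives, almost everywhere,

$$W'=-s\rho^2\big(M(t)-\theta(s\rho)\big)+\frac{\rho'}\rho\Big(s\rho\,\theta'(s\rho)-E_s\big(Z\theta'(|Z|)\big)\Big).$$

We have $-1/2\le W\le2$. By (3.1), the coefficient of $\rho'/\rho$ is at most $1/e$ in absolute value. Since $s\rho^2ds=dI$, integration over $[s_0,s_1]$ gives (1.11). $\square$
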